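# Minimax estimation of the conditional distribution along a Gaussian random functional index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional distribution of a scalar response $Y$ given the projection $\langle X,\theta\rangle$ of a Hilbertian covariate, assuming no regularity in $X$. The risk is a density-weighted integrated squared error, averaged over a Gaussian index $\theta$. Distances are measured with the covariance of $\theta$, and the inverse distance between two independent curves is assumed integrable.

For every such law of $X$ we characterize the minimax risk up to absolute constants. It lies between constant multiples of $n^{-1}\mathbb E(1/D_n)$ and $\sqrt{\log n}\,n^{-1}\mathbb E(1/D_n)$, where $D_n$ is the distance from a curve to the nearest of $n$ others. Both ends occur, and a kernel estimator without tuning parameter satisfies the upper bound.

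Under a density bound on the scores and a regular decay of their variances, the rate is explicit and this estimator attains it. It is $(\log n)^2/n$ when curve and index are Brownian. For infinite-dimensional curves satisfying the density bound, and under Sobolev smoothness in $y$, the derivatives of the conditional density have the same minimax rates as without a covariate.

*Keywords:* Functional index, conditional cumulative distribution, derivatives of conditional density, minimax lower bound, nearest neighbour, random projection.

*MSC:* 62G05, 62G07, 62C20, 62R10.

## 1 Introduction

Conditioning on a whole curve is expensive. For usual Gaussian curves, nonparametric estimators converge only logarithmically (Mas [17], Chagny and Roche [3]). The functional index approach of Ferraty *et al.* [9] conditions instead on one projection $\langle X,\theta\rangle$. Attaoui *et al.* [1] estimated the conditional density in this way. Mahiddine, Bouchentouf and Rabhi [16] treated the conditional distribution function and the derivatives of the density, uniformly over a set of indices. They assume a Hölder condition in the covariate along every index. When the projections have bounded densities, the square of their error bound is at best of order $n^{-2/3}$.

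We ask how far both the assumption and the rate can be improved if the error is averaged over the index instead of maximized. We draw the index from a Gaussian law, as is done in inference by random projections (Cuesta-Albertos *et al.* [5]). The Hölder condition can then be dropped, and the best possible rate depends only on the geometry of the curves. The further apart the curves are, the faster it is. The results concern a density-weighted average risk. They say nothing about a prescribed index, such as the true index of an exact single-index model.

Our starting point is the energy identity in Kaufman's proof [13] of Marstrand's projection theorem (see [7]). It turns the risk into an energy with the singular kernel $1/d$, where $d$ is the distance between curves. The closest statistical results that we know are of two kinds.

- For bounded kernels, the corresponding risk is of order $1/n$ (Tolstikhin *et al.* [19]).
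- In $\mathbb R^q$ our energy is a squared Sobolev norm of order $-(q-1)/2$. The rate $n^{-1+1/q}$ found below agrees with those of Liang [15] and Singh *et al.* [18] for densities under such norms.

Neither covers a singular kernel in infinite dimension, or gives bounds for each individual law of $X$. These are the contributions of this paper.

Section 2 fixes the notations and conditions. Section 3 introduces the estimators and bounds their risks. Section 4 gives the lower bounds and the minimax rates. Section 5 contains examples and applications. The lemmas are proved in the Appendix.

## 2 General notations and conditions

Let $X$ take values in a separable Hilbert space $\mathcal H$, with law $P$, and let $X'$ be an independent copy. We observe $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $n\ge2$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to bounded factors as $n\to\infty$.

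The index $\theta$ is a centred Gaussian element of $\mathcal H$, independent of the data, with injective covariance $\Gamma$. Put
$$U_\theta=\langle X,\theta\rangle,\qquad d(x,x')=\|\Gamma^{1/2}(x-x')\|,$$
$$k_t(x,x')=e^{-t^2d(x,x')^2/2}=\mathbb E_\theta\, e^{\mathrm it\langle x-x',\theta\rangle},\qquad \phi_t(x)=\mathbb E\,k_t(x,X).$$
Thus $\phi_t(x)$ is a smoothed probability of the ball of radius $1/t$. Balls and diameters refer to $d$. Our basic assumption is

**(H1)** $\mathbb E[1/d(X,X')]<\infty$.

It implies that $P$ has no atom. For a bounded complex function $g$, the inequality $2|ab|\le|a|^2+|b|^2$ gives
$$\mathbb E_\theta\Big|\int g(x)e^{\mathrm it\langle x,\theta\rangle}dP(x)\Big|^2=\mathbb E\big[g(X)\overline{g(X')}k_t(X,X')\big]\le \mathbb E\big[|g(X)|^2\phi_t(X)\big].\tag{2.1}$$
Since $\int_{\mathbb R}k_t\,dt=\sqrt{2\pi}/d$, Plancherel's theorem shows that $U_\theta$ has a square integrable density $p_\theta$ for almost every $\theta$. For bounded real $g$, set $\pi_\theta g(u)=\mathbb E[g(X)\mid U_\theta=u]\,p_\theta(u)$. The same computation gives the energy identity
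$$\mathcal E(g):=\mathbb E_\theta\|\pi_\theta g\|_2^2=\frac1{\sqrt{2\pi}}\,\mathbb E\,\frac{g(X)g(X')}{d(X,X')}.\tag{2.2}$$

Let $F(\theta,y,u)=\mathbb P(Y\le y\mid U_\theta=u)$. We always take jointly measurable versions. The risk of an estimator $T$ and the minimax risk are
$$\mathrm{MISE}_y(T)=\mathbb E\int\big(T(\theta,y,u)-F(\theta,y,u)\big)^2p_\theta(u)^2\,du,\qquad R_n=\inf_T\ \sup_{\mathcal L(Y|X)}\ \sup_y\ \mathrm{MISE}_y(T).$$
The expectation is over the data and $\theta$. In $R_n$, the law $P$ is fixed and may be used by $T$, while the conditional law of $Y$ is arbitrary. We compare $R_n$ with
$$\delta_n=\frac1n\,\mathbb E\frac1{D_n},\qquad D_n=\min_{i\le n}d(X,X_i),$$
and with
$$V_n(\gamma)=\frac1n\int_0^\infty\mathbb E\min\big\{n\phi_t(X),\,(n\phi_t(X))^\gamma\big\}\,dt,\qquad 0\le\gamma<1.$$

Explicit rates will use two further conditions.

**(H2)** $\mathbb E\|X\|^2<\infty$ and $\Gamma^{1/2}(X-\mathbb EX)=\sum_{k=1}^q\sigma_k\xi_ke_k$. Here $2\le q\le\infty$, the $e_k$ are orthonormal, $\sigma_1\ge\sigma_2\ge\dots>0$ and $\mathbb E\xi_k^2=1$. For some $M$ and every finite $m\le q$, the vector $(\xi_1,\dots,\xi_m)$ has a density bounded by $M^m$.

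**(H3)** There are $a>1/2$ and $C$ such that $\sigma_k\le C(l/k)^a\sigma_l$ for all $l\le k$.

• **Comments on the assumptions**

The weight $p_\theta^2$ replaces the lower bound on small ball probabilities used in [16]. By (2.2), (H1) says that this weight has finite total mass.

Condition (H2) implies (H1), by (4.1) below. It holds for every Gaussian law whose covariance has rank at least two. More generally, it holds for every log-concave law of rank at least two. Indeed, isotropic log-concave densities on $\mathbb R^m$ are bounded by $M^m$ with $M$ universal (Klartag and Lehec [14]).

Condition (H3) holds when $q$ is finite, when $\sigma_k\asymp k^{-a}$ with $a>1/2$, and when $\sigma_k\asymp e^{-ak}$ with $a>0$.

## 3 Mean square estimation

### 3.1 Conditional cumulative distribution estimation

The second half of the sample is used only to choose bandwidths. Put
$$N_t(x)=\sum_{l=n+1}^{2n}k_t(x,X_l).$$
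For $i\le n$, the function $t\mapsto N_t(X_i)$ almost surely decreases from $n$ to $0$ on $[0,\infty)$. Define $h_i$ by $N_{1/h_i}(X_i)=1$. With $K(v)=\sin v/(\pi v)$, let
$$\widehat G(\theta,y,u)=\frac1n\sum_{i=1}^n\frac1{h_i}K\Big(\frac{u-\langle X_i,\theta\rangle}{h_i}\Big)\mathbf 1_{\{Y_i\le y\}},\qquad \widehat p_\theta(u)=\widehat G(\theta,\infty,u),$$
$$\widehat F=\frac{\widehat G}{\max(\widehat p_\theta,|\widehat G|)},\qquad\text{with }0/0=0.$$

The kernel is that of Davis [6]. Bandwidths attached to the observations go back to Breiman *et al.* [2], and our rule resembles the calibration of Hinton and Roweis [11]. What matters here is that the projections are smoothed at a scale set by the distances between whole curves.

**Theorem 3.1.** *Under (H1), for every conditional law of $Y$ and every $y$,*
$$\mathrm{MISE}_y(\widehat F)\le 9V_n(0)\le C\sqrt{\log n}\;\delta_n,$$
*where $C$ is absolute, and $V_n(0)\to0$.*

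*Suppose in addition that $P$ is doubling: $P(B(x,2r))\le C_0P(B(x,r))$ for $P$-almost all $x$ and all $r>0$. Then $V_n(0)\le C\delta_n$, with $C$ depending only on $C_0$.*

*Proof.* Let $\rho(x)=\inf\{r:\mathbb P(d(x,X)\le r)\ge1/n\}$, and
$$\delta_n'=\frac1n\,\mathbb E\frac1{\rho(X)},\qquad \delta_n''=\mathbb E\,\frac{\mathbf 1_{\{d(X,X')<\rho(X)\}}}{d(X,X')}.$$
We use three intermediate results.

**Lemma 3.1.** *Let $G,\widehat G$ be vectors of a normed space, $p,\widehat p$ real numbers, and $L>0$ with $\|G\|\le Lp$. Then $T=\widehat G/\max(\widehat p,\|\widehat G\|/L)$ satisfies*
$$\|Tp-G\|\le L|\widehat p-p|+2\|\widehat G-G\|.$$

**Lemma 3.2.** *Let $N$ be a finite sum of independent $[0,1]$-valued variables, with $\mathbb EN=m>0$, and let $0\le\gamma<1$. Then*
$$\mathbb E[N^\gamma\mathbf 1_{\{N\ge1\}}]\le\min(m,m^\gamma),\qquad m\,\mathbb E[\max(1,N)^{\gamma-1}]\le2\min(m,m^\gamma).$$

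**Lemma 3.3.** *Under (H1), with absolute constants,*
$$\delta_n\le\delta_n'+\delta_n''\le C\delta_n,\qquad V_n(0)\le C\big(\sqrt{\log n}\,\delta_n'+\delta_n''\big).$$
*If $P$ is doubling, $\sqrt{\log n}$ can be replaced by a constant depending on $C_0$.*

Put $G=Fp_\theta$ and $g(x)=\mathbb P(Y\le y\mid X=x)$. The Fourier transform of $\widehat G$ in $u$ is
$$\frac1n\sum_{i=1}^n\mathbf 1_{\{Y_i\le y\}}\,e^{\mathrm it\langle X_i,\theta\rangle}\,\mathbf 1_{\{N_t(X_i)\ge1\}}.$$
Condition on $\theta$ and on the second half of the sample. This average has variance at most $n^{-1}P(N_t\ge1)$. As an estimator of the Fourier transform of $G$, it has bias
$$-\int g(x)\mathbf 1_{\{N_t(x)<1\}}e^{\mathrm it\langle x,\theta\rangle}dP(x).$$
Since $N_t$ does not depend on $\theta$, (2.1) applies to the bias. By Plancherel's theorem and Lemma 3.2 with $\gamma=0$,
$$\mathbb E\|\widehat G-G\|_2^2\le\frac1\pi\int_0^\infty\mathbb E\Big[\frac1n\mathbf 1_{\{N_t(X)\ge1\}}+\phi_t(X)\mathbf 1_{\{N_t(X)<1\}}\Big]dt\le\frac3\pi V_n(0).\tag{3.1}$$
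Taking $y=\infty$ gives the same bound for $\widehat p_\theta-p_\theta$. Lemma 3.1 with $L=1$ yields $\mathrm{MISE}_y(\widehat F)\le9V_n(0)$, and Lemma 3.3 gives the bounds on $V_n(0)$. Finally, $V_n(0)\to0$ by dominated convergence, since $\int_0^\infty\mathbb E\phi_t(X)\,dt<\infty$. □

### 3.2 Estimating successive derivatives of the conditional density

Let $\chi(s|x)=\mathbb E[e^{\mathrm isY}\mid X=x]$. We assume smoothness in $y$ only, with known $\beta,L>0$.

**(H4)** For every $x$, $\ \dfrac1{2\pi}\displaystyle\int(1+|s|)^{2\beta}|\chi(s|x)|^2ds\le L^2$.

Fix an integer $0\le j<\beta$ and put
$$\gamma=\frac{2j+1}{2\beta+1}.$$
The density $f(\theta,\cdot,u)$ of $Y$ given $U_\theta=u$ is a mixture of densities satisfying (H4), so $\|f^{(j)}(\theta,\cdot,u)\|_2\le L$. The risk is now
$$\mathrm{MISE}^{(j)}(T)=\mathbb E\iint(T-f^{(j)})^2(\theta,y,u)\,p_\theta(u)^2\,dy\,du.$$

We let the bandwidth in $u$ depend on the frequency in $y$:
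$$\widehat G_j(\theta,y,u)=\frac1{4\pi^2n}\sum_{i=1}^n\iint(-\mathrm is)^je^{\mathrm is(Y_i-y)+\mathrm it(\langle X_i,\theta\rangle-u)}\,\mathbf 1_{\{N_t(X_i)\ge(1+|s|)^{2\beta+1}\}}\,ds\,dt,$$
$$\widehat f^{(j)}(\theta,y,u)=\frac{\widehat G_j(\theta,y,u)}{\max\big(\widehat p_\theta(u),\ \|\widehat G_j(\theta,\cdot,u)\|_2/L\big)}.$$

**Theorem 3.2.** *Under (H1) and (H4), $\mathrm{MISE}^{(j)}(\widehat f^{(j)})\le C(1+L^2)V_n(\gamma)$, where $C$ is absolute.*

*Proof.* Apply the decomposition leading to (3.1) at each frequency $(s,t)$, with $g=\chi(s|\cdot)$, and integrate in $s$. Write $N=N_t(X)$. The variance contributes at most the expectation of
$$\frac1n\int s^{2j}\mathbf 1_{\{(1+|s|)^{2\beta+1}\le N\}}\,ds\le\frac2nN^\gamma\mathbf 1_{\{N\ge1\}}.$$
The squared bias contributes at most the expectation of
$$\phi_t(X)\int s^{2j}|\chi(s|X)|^2\mathbf 1_{\{(1+|s|)^{2\beta+1}>N\}}\,ds\le2\pi L^2\phi_t(X)\max(1,N)^{\gamma-1}.$$
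Here we used (H4) and $2j-2\beta=(2\beta+1)(\gamma-1)$. Lemma 3.2 and integration in $t$ give
$$\mathbb E\|\widehat G_j-f^{(j)}p_\theta\|_2^2\le C(1+L^2)V_n(\gamma).$$
We conclude by Lemma 3.1 in $L^2(dy)$, by (3.1), and by $V_n(0)\le V_n(\gamma)$. □

## 4 Lower bounds and minimax rates

### 4.1 Conditional cumulative distribution estimation

Call a finite or countable family $(w_k)$ of real measurable functions on $\mathcal H$ *admissible* if
$$\sum_kw_k(x)^2\le1\quad\text{for all }x,\qquad \mathbb E\Big(\sum_kc_kw_k(X)\Big)^2\le\frac1n\sum_kc_k^2\quad\text{for all finitely supported }(c_k).$$
Let $S_n$ be the supremum of $\sum_k\mathcal E(w_k)$ over admissible families.

**Theorem 4.1.** *There are absolute constants $c,C$ such that, for every $P$ satisfying (H1) and every $n\ge2$,*
$$cS_n\le R_n\le S_n,\qquad c\,\delta_n\le R_n\le C\sqrt{\log n}\;\delta_n.$$
*In particular, $\widehat F$ is minimax within a factor $C\sqrt{\log n}$ for every such $P$, and within a factor depending only on $C_0$ if $P$ is doubling.*

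*Proof.* Let $f_0$ be the $\mathcal N(0,v^2)$ density, for any $v>0$, and let $f_1(y)=\frac12f_0(y)\sin(y/v)$. Consider the conditional densities
$$f_0(y)+g(x)f_1(y),\qquad |g|\le1.\tag{$*$}$$
The theorem rests on the following lemmas, all stated under (H1).

**Lemma 4.1.** *In the model $(*)$, every estimator $\widehat\pi_\theta$ satisfies $\sup_g\mathbb E\|\widehat\pi_\theta-\pi_\theta g\|_2^2\ge S_n/12$.*

**Lemma 4.2.** *$R_n\le S_n$.*

**Lemma 4.3.** *$\delta_n'+\delta_n''\le CS_n$, with $C$ absolute.*

In the model $(*)$ we have $F(\theta,0,\cdot)p_\theta=\frac12p_\theta+c_1\pi_\theta g$, where $c_1=\int_{-\infty}^0f_1$ is nonzero and does not depend on $v$. Applying Lemma 4.1 to $\widehat\pi_\theta=(T(\theta,0,\cdot)-\frac12)p_\theta/c_1$ gives $R_n\ge c_1^2S_n/12$. The remaining claims follow from Lemmas 4.2, 4.3 and 3.3 and Theorem 3.1. □

Lemma 4.1 uses the van Trees argument (see Gill and Levit [10]). The passage to a semidefinite problem in Lemma 4.2 is in the spirit of Juditsky and Nemirovski [12].

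We now remove the logarithmic gap under (H2) and (H3). Put
$$\Pi(\tau)=\prod_k\max(1,\tau\sigma_k),\qquad \kappa(\tau)=\#\{k:\tau\sigma_k\ge1\},$$
and define $\tau_n$ by $\Pi(\tau_n)=n$. Note that $\tau_n\to\infty$.

**Theorem 4.2.** *Under (H2) and (H3),*
$$R_n\asymp V_n(0)\asymp\frac{\tau_n}n.$$
*Thus $\widehat F$ attains the minimax rate without knowledge of $P$.*

*Proof.* Keep only the first $m$ coordinates in $d$ and use the density bound. For every $x$ and every finite $m\le q$,
$$\phi_t(x)\le\prod_{k\le m}\frac{M\sqrt{2\pi}}{t\sigma_k}.\tag{4.1}$$
Take $m=\kappa(\tau_n)$, which is at least $2$ for large $n$. Then $\sigma_1\cdots\sigma_m=n\tau_n^{-m}$, so $n\phi_t\le(M\sqrt{2\pi}\,\tau_n/t)^m$. It follows that $V_n(0)\le2M\sqrt{2\pi}\,\tau_n/n$.

The lower bound comes from the next lemma.

**Lemma 4.4.** *Assume (H2). For $\tau>0$ let $\eta_k=\min(1,\tau^2\sigma_k^2)$ and $\Lambda(\tau)=\sum_k\eta_k\log(e/\eta_k)$. If $8e^{27\Lambda(\tau)}\Pi(\tau)\le n$, then $S_n\ge\tau/(4\pi en)$.*

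Suppose that $\kappa=\kappa(\tau)\ge1$. By (H3), $\eta_k\le C((\kappa+1)/k)^{2a}$ for $k>\kappa$. Choose $b<1$ with $2ab>1$. Since $\eta\log(e/\eta)\le C\eta^b$ on $(0,1]$, summation gives $\Lambda(\tau)\le C_1\kappa(\tau)$, with $C_1$ independent of $\tau$.

Put $C_2=8e^{27C_1}$ and $\tau=\tau_n/C_2$. For large $n$ we have $\kappa(\tau)\ge1$, and so
$$n=\Pi(C_2\tau)\ge C_2^{\kappa(\tau)}\Pi(\tau)\ge8e^{27\Lambda(\tau)}\Pi(\tau).$$
Lemma 4.4 and Theorem 4.1 give $R_n\ge c\tau_n/n$. Since $R_n\le9V_n(0)$, the proof is complete. □

### 4.2 Estimating successive derivatives of the conditional density

Let $R_n^{(j)}$ be the minimax value of $\mathrm{MISE}^{(j)}$ over the conditional laws satisfying (H4), with $P$ fixed.

**Theorem 4.3.** *Assume (H2), $0\le j<\beta$ and $q\gamma\ne1$. Then*
$$R_n^{(j)}\asymp\begin{cases}n^{-2(\beta-j)/(2\beta+1)}&\text{if }q\gamma>1,\text{ in particular if }q=\infty,\\ n^{-1+1/q}&\text{if }q\gamma<1,\end{cases}$$
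*and $\widehat f^{(j)}$ attains this rate.*

The first rate is the classical one for a density derivative without covariate. When $q\gamma=1$ the two rates coincide, and the proof below leaves a gap of a factor $\log n$.

*Proof. Upper bounds.* We use Theorem 3.2. By (4.1), $\phi_t\le\min(1,C_mt^{-m})$ for every finite $m\le q$. If $q\gamma>1$, choose $m$ with $m\gamma>1$. Then
$$V_n(\gamma)\le n^{\gamma-1}\int_0^\infty\min(1,C_mt^{-m})^\gamma\,dt\le Cn^{\gamma-1}.$$
If $q\gamma<1$, take $m=q$ and substitute $t=n^{1/q}z$. Then
$$V_n(\gamma)\le Cn^{-1+1/q}\int_0^\infty\min(z^{-q},z^{-q\gamma})\,dz\le Cn^{-1+1/q}.$$

*Lower bound $n^{-1+1/q}$, for finite $q$.* Choose $v$ so large that all densities $(*)$ satisfy (H4) with $L/2$ in place of $L$. In that model,
$$f^{(j)}p_\theta=f_0^{(j)}p_\theta+f_1^{(j)}\pi_\theta g.$$
Projecting onto $f_1^{(j)}$ in $L^2(dy)$ and using Lemma 4.1 gives $R_n^{(j)}\ge cS_n\ge cR_n$. Since (H3) is automatic and $\tau_n\asymp n^{1/q}$, Theorem 4.2 gives the bound.

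*Lower bound $n^{\gamma-1}$.* Take $Y$ independent of $X$. Average an estimator over $(\theta,u)$ with the normalized weight $p_\theta^2$. By Jensen's inequality, it suffices to bound the risk for the $j$th derivative of an ordinary density. We recall the standard argument.

Let $\psi\neq0$ be smooth, supported in $(0,1)$, with integral zero. Let $m=\lceil n^{1/(2\beta+1)}\rceil$ and consider
$$f_0(y)+c\,m^{-\beta}\sum_{k=0}^{m-1}\epsilon_k\psi(my-k),\qquad\epsilon\in\{-1,1\}^m.$$
The $l$th derivative of the perturbation has norm $c\,m^{l-\beta}\|\psi^{(l)}\|_2$. By interpolation between integer orders, these functions are densities satisfying (H4) when $c$ is small.

Changing one sign gives a Kullback divergence $O(nm^{-2\beta-1})=O(1)$ between the samples. It changes the $j$th derivative, on one of $m$ disjoint intervals, by a function of squared norm $\asymp m^{2j-2\beta-1}$. By Assouad's lemma ([20], Theorem 2.12), every procedure misses a fixed proportion of the signs on average. The risk is therefore at least a constant times $m^{2j-2\beta}\asymp n^{\gamma-1}$. □

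## 5 Applications

### 5.1 Some families of curves

Under (H2), Theorem 4.2 gives the following rates.

| Curves | Order of $R_n$ |
|---|---|
| $q$ finite | $n^{-1+1/q}$ |
| $\sigma_k\asymp e^{-ak}$, $a>0$ | $n^{-1}\exp\sqrt{2a\log n}$ |
| $\sigma_k\asymp k^{-a}$, $a>1/2$ | $n^{-1}(\log n)^a$ |

Indeed, $\log\Pi(\tau)=(\log\tau)^2/(2a)+O(\log\tau)$ in the second case, and $\log\Pi(\tau)\asymp\kappa(\tau)\asymp\tau^{1/a}$ in the third.

The curves described in Section 5.3 of [16] have three independent uniform coefficients. For them $R_n\asymp n^{-2/3}$. The exponent that [16] obtains from a Lipschitz condition is thus exactly the best one available on average with no such condition.

If $X$ and $\theta$ are Brownian motions on $[0,1]$, then $\sigma_k\asymp k^{-2}$ and $R_n\asymp(\log n)^2/n$.

### 5.2 Comparison with the purely functional method

Section 5.3 of [16] presents the index method as a complement to kernel smoothing on whole curves. Theorem 4.1 gives this a quantitative form. A compactly supported kernel on whole curves needs a bandwidth of order at least $D_n$ to contain any observation, so a large $D_n$ is harmful. Along a random index, the same distance appears in the denominator of the risk.

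**Corollary 5.1.** *Neither bound in $c\delta_n\le R_n\le C\sqrt{\log n}\,\delta_n$ can be improved in order. For the curves of [16], $R_n\asymp\delta_n$. Under (H2) with $q=\infty$ and $\sigma_k\asymp k^{-a}$, $a>1/2$, we have $R_n\asymp\sqrt{\log n}\,\delta_n$.*

*Proof.* The law of the curves of [16] is uniform on a three-dimensional parallelepiped, hence doubling.

In the second case, put $m=\kappa(\tau_n)\asymp\log n$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. By (H2) and a union bound,
$$\mathbb P(D_n\le r)\le(r/r_0)^m,\qquad r_0=\frac{\sqrt m}{M\sqrt{2\pi e}\,\tau_n}.$$
Hence $\mathbb E(1/D_n)\le2/r_0$, that is, $\sqrt{\log n}\,\delta_n\le C\tau_n/n$. Theorems 4.1 and 4.2 finish the proof. □

### 5.3 Conditional quantiles

Assume (H1) and $Y\in[0,1]$. The conditional quantile is $t_\theta(\alpha,u)=\int_0^1\mathbf 1_{\{F(\theta,y,u)<\alpha\}}dy$. Following the rearrangement method of [4], define $\widehat t_\theta$ by replacing $F$ with $\widehat F$. Then $\int_0^1|\widehat t_\theta-t_\theta|\,d\alpha\le\int_0^1|\widehat F-F|\,dy$, and Theorem 3.1 gives
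$$\mathbb E\int\Big(\int_0^1|\widehat t_\theta(\alpha,u)-t_\theta(\alpha,u)|\,d\alpha\Big)^2p_\theta(u)^2\,du\le9V_n(0).$$
This bound, integrated over the level $\alpha$, needs no condition on the flatness of $F$.

## 6 Appendix

**Proof of Lemma 3.1.** Put $\tilde p=\max(\widehat p,\|\widehat G\|/L)$. Then $T\tilde p=\widehat G$ and $\|T\|\le L$, so
$$\|Tp-G\|\le L|p-\tilde p|+\|\widehat G-G\|.$$
Since $p=\max(p,\|G\|/L)$, we have $|p-\tilde p|\le|\widehat p-p|+\|\widehat G-G\|/L$. □

**Proof of Lemma 3.2.** The first bound follows from $N^\gamma\mathbf 1_{\{N\ge1\}}\le N$ and Jensen's inequality.

Write $N=\sum_lZ_l$. Since $Z_l$ is independent of $N-Z_l$, and $1+N-Z_l\ge\max(1,N)$,
$$m\,\mathbb E\frac1{1+N}\le\sum_l\mathbb E\frac{Z_l}{1+N-Z_l}\le1.$$
Hence $\mathbb E[1/\max(1,N)]\le\min(1,2/m)$. Jensen's inequality for the power $1-\gamma$ gives the second bound. □

**Proof of Lemma 3.3.** The function $\rho$ is positive and $1$-Lipschitz for $d$. The closed ball of radius $\rho(x)$ about $x$ has mass at least $1/n$, and the open ball has mass at most $1/n$.

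Write $d_i=d(X,X_i)$ and $\rho=\rho(X)$. The inequality $1/D_n\le1/\rho+\sum_{i\le n}\mathbf 1_{\{d_i<\rho\}}/d_i$ gives $\delta_n\le\delta_n'+\delta_n''$.

Next, $\mathbb P(D_n\le\rho\mid X)\ge1-e^{-1}$, so $\delta_n\ge(1-e^{-1})\delta_n'$. Restricting to the event that exactly one $d_i$ is below $\rho$ gives $\delta_n\ge(1-1/n)^{n-1}\delta_n''\ge\delta_n''/e$.

Now split $\phi_t(x)$ according to whether $d(x,X')<\rho(x)$. The near part contributes at most $\sqrt{\pi/2}\,\delta_n''$ to $V_n(0)$. The far part is at most $e^{-t^2\rho(x)^2/2}$, and
$$\int_0^\infty\min\big(1/n,\,e^{-t^2\rho^2/2}\big)\,dt\le\frac{C\sqrt{\log n}}{n\rho}.$$

If $P$ is doubling, a decomposition into dyadic annuli bounds the far part by $n^{-1}\sum_{l\ge0}C_0^{l+2}e^{-4^lt^2\rho^2/2}$. Its integral over $t>1/\rho$ is at most $C/(n\rho)$. The range $t\le1/\rho$ contributes at most $1/(n\rho)$. □

**Proof of Lemma 4.1.** It suffices to treat a finite admissible family $w=(w_1,\dots,w_m)$. Let $z$ be standard Gaussian in $\mathbb R^m$, independent of $\theta$, and put
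$$g_z(x)=\tfrac12e^{|w(x)|^2/2}\sin(z\cdot w(x)).$$
Then $|g_z|\le1$, $\mathbb E\nabla_zg_z=w/2$, and $|b\cdot\nabla_zg_z|\le|b\cdot w|$ for every $b\in\mathbb R^m$.

Fix $\theta$, and let $\ell$ belong to an orthonormal basis of $L^2(\mathbb R)$ made of bounded functions. Put
$$\psi(z)=\langle\pi_\theta g_z,\ell\rangle,\qquad\widehat\psi=\langle\widehat\pi_\theta,\ell\rangle,\qquad b=\mathbb E\nabla\psi(z)=\tfrac12\big(\langle\pi_\theta w_k,\ell\rangle\big)_{k\le m}.$$
The derivative in $z$, in direction $b$, of the joint log-density of $z$ and the data is
$$\Delta=-b\cdot z+\sum_{i=1}^{2n}\frac{b\cdot\nabla_zg_z(X_i)\,f_1(Y_i)}{f_0(Y_i)+g_z(X_i)f_1(Y_i)}.$$
Given $z$, the summands are independent and centred. Since $|f_1|\le f_0+g_zf_1$, admissibility gives
$$\mathbb E\Delta^2\le|b|^2+2n\,\mathbb E(b\cdot w(X))^2\le3|b|^2.$$
Integration by parts in $z$, with the data fixed, gives $\mathbb E[(\widehat\psi-\psi)\Delta]=|b|^2$ whenever $\widehat\psi$ has finite risk. By the Cauchy–Schwarz inequality, $\mathbb E(\widehat\psi-\psi)^2\ge|b|^2/3$.

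Sum over $\ell$ and integrate over $\theta$. The Bayes risk is at least $\frac1{12}\sum_k\mathcal E(w_k)$. □

For the next two proofs, we identify a bounded kernel $\Sigma$ with its integral operator on $L^2(P)$ and write
$$\mathcal E[\Sigma]=\frac1{\sqrt{2\pi}}\,\mathbb E\,\frac{\Sigma(X,X')}{d(X,X')}.$$
If $\Sigma=\sum_kw_k\otimes w_k$ and $\sum_kw_k^2$ is bounded, then $\mathcal E[\Sigma]=\sum_k\mathcal E(w_k)$ by dominated convergence.

**Proof of Lemma 4.2.** Let $\mathcal C$ be the set of symmetric kernels $\Sigma\in L^\infty(P\otimes P)$ that are positive semidefinite and bounded by $1$. It is convex and weak-* compact.

Each $\Sigma\in\mathcal C$ has a spectral expansion $\sum_kw_k\otimes w_k$, with orthogonal $w_k$ and $\|w_k\|^2=\lambda_k$. Let $(c_k)$ be a finitely supported unit vector and $B$ a set of positive mass. The squared mean of $\sum c_kw_k$ on $B$ is at most the mean of $\Sigma$ on $B\times B$, hence at most $1$. Thus $|\sum c_kw_k|\le1$ almost everywhere. Using a countable dense set of vectors, we get $\sum w_k^2\le1$ after a modification on a null set.

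For a bounded kernel $A$, put
$$\tilde g(x)=\frac1n\sum_{i\le n}A(x,X_i)\mathbf 1_{\{Y_i\le y\}},\qquad T=\frac{\pi_\theta\tilde g}{p_\theta}.$$
With $g(x)=\mathbb P(Y\le y\mid X=x)$, the bias-variance decomposition gives $\mathrm{MISE}_y(T)\le\Phi(A,g\otimes g)$, where
$$\Phi(A,\Sigma)=\mathcal E\big[(I-A)\Sigma(I-A)^*+AA^*/n\big]=\sum_k\mathcal E(w_k-Aw_k)+\frac1n\,\mathbb E\,\mathcal E(A(\cdot,X)).$$
The function $\Phi$ is convex in $A$. It is affine and weak-* continuous in $\Sigma$, because $A$ is bounded and $1/d$ is integrable. Fan's theorem [8] allows infimum and supremum to be exchanged for a convex-concave function that is upper semicontinuous in its concave variable on a compact convex set. Since $g\otimes g\in\mathcal C$,
$$R_n\le\sup_{\Sigma\in\mathcal C}\ \inf_A\ \Phi(A,\Sigma).$$

Given $\Sigma$, the functions $w_k/\sqrt{1+n\lambda_k}$ form an admissible family, with kernel $\Sigma'=\Sigma(I+n\Sigma)^{-1}$. The kernel $A=n\Sigma'$ is bounded and satisfies $(I-A)\Sigma(I-A)^*+AA^*/n=\Sigma'$. Hence $\inf_A\Phi(A,\Sigma)\le\mathcal E[\Sigma']\le S_n$. □

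**Proof of Lemma 4.3.**

↪ *Concerning $\delta_n'$.* Choose successively disjoint sets $A_1,\dots,A_{2n}$ of mass $1/(2n)$, each with diameter at most twice the infimum available at its step. This is possible because $P$ has no atom. In particular the infimum is positive: a point lying in infinitely many sets of mass $1/(2n)$ with diameters tending to zero would be an atom. The indicators of the $A_k$ form an admissible family.

We claim that, for every $r>0$,
$$\#\{k:\operatorname{diam}A_k\le8r\}\ge nP(\rho\le r).\tag{6.1}$$
Take a maximal family of points of $\{\rho\le r\}$ at mutual distances greater than $2r$. It is finite, since the closed balls of radius $r$ about these points are disjoint and have mass at least $1/n$. Assign every point within $2r$ of the family to a nearest member. The resulting cells cover $\{\rho\le r\}$, have diameter at most $4r$, and have mass at least $1/n$.

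Let $k_0$ be the largest integer such that $A_1,\dots,A_{k_0}$ all have diameter at most $8r$. After their removal, each cell retains mass less than $1/(2n)$. Otherwise the next set would also have diameter at most $8r$. So at least half of each cell has been removed, and $k_0/(2n)\ge P(\rho\le r)/2$. This proves (6.1).

Integrating (6.1) against $dr/(8r^2)$, we obtain
$$\sqrt{2\pi}\,S_n\ge\frac1{4n^2}\sum_k\frac1{\operatorname{diam}A_k}\ge\frac{\delta_n'}{32}.$$

↪ *Concerning $\delta_n''$.* Put $\psi_x(z)=(\rho(x)/4-d(x,z))_+$. Let $w_k(x)$ be the coordinates of $\psi_x/\|\psi_x\|$ in an orthonormal basis of $L^2(P)$, with $0/0=0$. The kernel $\Sigma=\sum w_k\otimes w_k$ takes values in $[0,1]$.

Write $d=d(x,x')$. If $\Sigma(x,x')>0$, then
$$d<\frac{\rho(x)+\rho(x')}4\le\frac{\rho(x)}2+\frac d4,$$
so $d<\rho(x)$. Hence $\int\Sigma(x,x')\,dP(x')\le1/n$. By Schur's test, $\Sigma$ has operator norm at most $1/n$, and the family is admissible.

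Fix $x$. Write $\rho=\rho(x)$ and $m=n\,\mathbb P(d(x,X)\le\rho/8)\le1$. The difference $\psi_x-\psi_{x'}$ is bounded by $5d/4$ and vanishes outside a set of mass at most $2/n$. Therefore
$$\|\psi_x\|\ge\frac\rho8\sqrt{\frac mn},\qquad\|\psi_x-\psi_{x'}\|\le\frac{2d}{\sqrt n}.$$
We split the integral of $1/d$ over $\{x':0<d<\rho\}$ into three ranges.

- If $d\le\rho\sqrt m/32$, then $\|\psi_x-\psi_{x'}\|\le\|\psi_x\|/2$, so $\Sigma(x,x')\ge1/2$.
- The range $\rho\sqrt m/32<d\le\rho/8$ has mass at most $m/n$, so it contributes at most $32/(n\rho)$.
- The range $\rho/8<d<\rho$ contributes at most $8/(n\rho)$.

Integrating in $x$ gives $\delta_n''\le2\sqrt{2\pi}\,\mathcal E[\Sigma]+40\delta_n'\le CS_n$. □

**Proof of Lemma 4.4.** Since $S_n$ is invariant under translation of $X$, assume $\mathbb EX=0$. We can then write $U_\theta=\sum_k\sigma_k\xi_k\zeta_k$, where the $\zeta_k$ are independent standard Gaussian variables determined by $\theta$. We construct a space of dimension at most $n/4$ that captures a fixed part of $e^{\mathrm itU_\theta}$ for every $|t|\le\tau$.

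↪ *Construction of the space.* Put $r_k=\tau\sigma_k$. Let $J_k$ be an integer nearest to $r_k\xi_k$, and put
$$W_k=r_k\xi_k-J_k,\qquad Q=\lfloor|W|^2\rfloor,$$
where $|W|^2=\sum W_k^2$. The sequence $J$ has finite support. Moreover, $\mathbb E|J_k|\le\min(2r_k,4r_k^2)$ and $\mathbb EW_k^2\le\eta_k$.

Write $v_k=\log(e/\eta_k)$, $u_k=v_k/\max(1,r_k)$ and $\Lambda=\Lambda(\tau)$. Consider triples $(z,l,\alpha)$, where $z$ is a finitely supported integer sequence, $l\ge0$ is an integer, and $\alpha$ is a finitely supported multi-index. Define
$$\operatorname{cost}(z,l,\alpha)=\sum_ku_k|z_k|+l+\sum_kv_k\alpha_k,\qquad\mathcal S=\{\operatorname{cost}\le24\Lambda\}.$$
Summing $e^{24\Lambda-\operatorname{cost}}$ over all triples gives
$$\#\mathcal S\le\frac{e^{24\Lambda}}{1-e^{-1}}\prod_k\Big(1+\frac2{e^{u_k}-1}\Big)\Big(1+\frac1{e^{v_k}-1}\Big).$$
The two factors are at most $(1+2\eta_k)\max(1,r_k)$ and $1+\eta_k$, respectively. Hence $\#\mathcal S\le2e^{27\Lambda}\Pi(\tau)\le n/4$.

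Let $\mathcal V\subset L^2(P)$ be the complex span of the functions $\mathbf 1_{\{J=z,\,Q=l\}}W^\alpha$ with $(z,l,\alpha)\in\mathcal S$. Let $(\varphi_k)$ be a real orthonormal basis of $\mathcal V$. By Markov's inequality, the set $B=\{\sum\varphi_k^2\le n\}$ has mass at least $3/4$. The family $w_k=n^{-1/2}\varphi_k\mathbf 1_B$ is admissible. By Plancherel's theorem,
$$S_n\ge\frac1{2\pi n}\int_{-\tau}^{\tau}\mathbb E_\theta\big\|\operatorname{Proj}_{\mathcal V}(\mathbf 1_Be^{\mathrm itU_\theta})\big\|_{L^2(P)}^2\,dt.\tag{6.2}$$

↪ *Bound on the projection.* Fix $s=t/\tau\in[-1,1]$. Given $X$, let $\nu_k$ be independent Poisson variables with means $s^2W_k^2$, and put
$$\omega(X)=\mathbb P\big((J,Q,\nu)\in\mathcal S\mid X\big).$$
The expected cost of $(J,Q,\nu)$ is at most $4\Lambda+\Lambda+\Lambda$. Hence $\mathbb E\omega\ge3/4$ and $\mathbb E[\omega\mathbf 1_B]\ge1/2$.

Let $H_\alpha$ be the orthonormal Hermite polynomials. Their generating function gives, for fixed $X$,
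$$e^{\mathrm itU_\theta}=e^{\mathrm is\zeta\cdot J}\,e^{-s^2|W|^2/2}\sum_\alpha\frac{(\mathrm isW)^\alpha}{\sqrt{\alpha!}}H_\alpha(\zeta).$$
The squared moduli of the coefficients are the probabilities $\mathbb P(\nu=\alpha\mid X)$. Define
$$\Psi_\theta=e^{\mathrm is\zeta\cdot J}\,e^{-s^2(Q+1)/2}\sum_{\alpha:\,(J,Q,\alpha)\in\mathcal S}\frac{(\mathrm isW)^\alpha}{\sqrt{\alpha!}}H_\alpha(\zeta).$$
For each $\theta$, this function of $X$ belongs to $\mathcal V$.

Put $\mu=e^{-s^2(Q+1-|W|^2)/2}\in[e^{-1/2},1]$. By orthonormality of the $H_\alpha$,
$$\mathbb E_\theta|\Psi_\theta|^2=\mu^2\omega\le1,\qquad\mathbb E_\theta\big[e^{\mathrm itU_\theta}\overline{\Psi_\theta}\big]=\mu\omega.$$
Therefore $\mathbb E_\theta\langle\mathbf 1_Be^{\mathrm itU_\theta},\Psi_\theta\rangle_{L^2(P)}\ge e^{-1/2}/2$. By the Cauchy–Schwarz inequality, the integrand in (6.2) is at least $1/(4e)$. This gives $S_n\ge\tau/(4\pi en)$. □
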